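# The Monasson–Rosay place-cell network in the sparse-coding limit: exact phase diagram and storage capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the attractor network of Monasson and Rosay, in which $N$ binary place cells store $\alpha N$ random maps of a $D$-dimensional space. We let $N\to\infty$ and then send the fraction $f$ of active cells to zero, with a place-field size $w$ proportional to $f$, a load of order $1/\log(1/f)$ and a temperature of order $f/\log(1/f)$. In this limit we prove an explicit formula for the leading-order free energy at prescribed localization in every map. It determines the phase diagram and the equilibrium storage capacity, and shows that noise never increases that capacity. Cross-talk can split the activity between a clump and a frozen, delocalized assembly. For $D=1$, ground states then remain localized beyond the largest load allowed by the zero-temperature replica-symmetric equations, by a factor of at least $1.87$ for $w=f/2$ and at least $8-o(1)$ as $w/f\to0$. When the equilibrium clump holds all the activity, we also bound from below the time needed to switch between maps. The bound has the exact exponential rate in an explicit range of parameters, which is the whole of that phase if $D=1$ and $w\le f/2$.

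## I. Introduction

A hippocampal place cell fires when the animal is in a particular region of its environment [1]. These regions are reassigned, apparently at random, from one environment to the next [2]. In the attractor picture every assignment, or map, is written into the same recurrent synapses, and a map is recalled when the active cells form a clump in it. The other maps then act as quenched noise, called cross-talk. How many maps can be stored before cross-talk destroys the clump? And how does the activity pass from one map to another, as it does in recordings [3]?

Battaglia and Treves [4] addressed the first question with a replica-symmetric (RS) calculation for threshold-linear units. They found a capacity that decreases as the inverse logarithm of the size of the environment. Monasson and Rosay [5] introduced a binary model with thermal noise and obtained an RS phase diagram with paramagnetic, clump and glassy phases. They showed that replica symmetry fails throughout the glass, and also in the low-temperature corner of the clump phase where the capacity is reached. The true capacity was therefore left undetermined. They expected it to lie between the RS transition and the load at which the RS clump disappears. Later they studied the motion of the clump [6], and proposed two scenarios for transitions between maps on the basis of RS saddle points and simulations [7].

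Interpolation methods have since recovered the RS free energy of a related place-cell model [8]. Variational formulas valid at all temperatures are now proved for the Hopfield model [9, 10]. These works do not give the capacity of a network of maps or its transition times.

Here we solve the equilibrium problem for the model of [5] in the limit of sparse activity, without replicas. The model and the limit are defined in Section II. Section III gives the free-energy landscape, and Section IV describes the phases. In Section V we compute the capacity and show that it can lie far beyond the interval expected in [5]. Section VI treats transitions between maps, and Section VII discusses earlier work and the limits of the results. The longer proofs are in the appendices.

## II. The model

### A. Definition

Fix $D\ge1$ and consider a periodic cubic grid of $N$ sites in dimension $D$, with unit spacing. Let $d_c$ be the radius of a Euclidean ball of volume $wN$. Two distinct sites are neighbours if their distance is at most $d_c$. Each site has $p(N-1)$ neighbours, and $p\to w$ as $N\to\infty$.

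A map is a uniformly random bijection from the $N$ cells to the sites. The network stores independent maps $\ell=0,\dots,L$, with $L=\lfloor\alpha N\rfloor$. For a set $S$ of cells, $Y_\ell(S)$ denotes the number of pairs in $S$ that are neighbours in map $\ell$.

Inhibition fixes the number of active cells to $K=\lfloor fN\rfloor$. A *configuration* is thus a set $S$ of $K$ cells. Its energy is
$$E(S)=-\frac1N\sum_{\ell=0}^LY_\ell(S),$$
and its Gibbs weight is $e^{-E(S)/T}$.

### B. Sparse-coding limit

Put $h=\log(1/f)$ and $M=Kh$. To leading order, $M$ is the logarithm of the number of configurations. We fix $\omega>0$, $a>0$ and $t\ge0$, and take
$$w=\omega f,\qquad \alpha=\frac{a}{\omega h},\qquad T=\frac KN\,\frac th\simeq\frac{ft}{h}.\tag{1}$$

The limit $N\to\infty$ is always taken first, so the number of maps is extensive. An event holds *with high probability* (w.h.p.) if, for every sufficiently small fixed $f$, its probability tends to one as $N\to\infty$. A quantity is $o(1)$ if the upper limit in $N$ of its absolute value tends to zero with $f$.

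We centre and rescale the energy by setting
$$X_\ell(S)=\frac1K\Big[Y_\ell(S)-p\binom{|S|}2\Big],\qquad H(S)=\frac1K\sum_\ell X_\ell(S).$$
The Gibbs weight is then proportional to $e^{MH(S)/t}$. For a nonempty set $\Sigma$ of configurations let
$$F_t(\Sigma)=\frac tM\log\sum_{S\in\Sigma}e^{MH(S)/t},\qquad F_0(\Sigma)=\max_{S\in\Sigma}H(S).$$
Up to an additive constant, this is minus the free energy of $\Sigma$ in units of $K^2/N$. Large values are favourable.

### C. Order parameters

Let $B_m\subset\mathbb R^D$ be the centred ball of volume $m$. A ball of $mK$ sites contains about $K^2U(m)$ pairs of neighbours, where
$$U(m)=\frac12\iint_{B_m\times B_m}\mathbf 1\{x-y\in B_\omega\}\,dx\,dy .$$
The derivative $U'(m)$ is the volume of $B_m\cap(x+B_\omega)$ for $x\in\partial B_m$. It is continuous, positive for $m>0$, and at most $\min(m,\omega/2)$. It is nondecreasing, because internally tangent balls are nested. Hence $U$ is convex, $U(m)/m$ is strictly increasing, and $U(u+v)>U(u)+U(v)$ for $u,v>0$. For $D=1$, one has $U'(m)=\min(m,\omega/2)$.

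The *mass* $m_\ell(S)$ of a set of cells in map $\ell$ is defined by
$$U\big(m_\ell(S)\big)=Y_\ell(S)/K^2 .$$
It is the size, in units of $K$, of the ball with the same energy in that map. To discard negligible masses we write $\mathbf m^\delta(S)=\big((m_\ell(S)-\delta)_+\big)_{0\le\ell\le L}$.

## III. Statistical mechanics with extensively many maps

### A. Free-energy landscape

For $0\le m\le1$ define
$$R(m)=\min_{\vartheta\ge t,\ \vartheta>0}\Big[\vartheta(1-m)+\frac{a(1-m^2)}{4\vartheta}\Big].\tag{2}$$
The minimum is attained at $\vartheta(m)=\max\{t,t_g(m)\}$, where $t_g(m)=\frac12\sqrt{a(1+m)}$. In particular,
$$R(m)=(1-m)\sqrt{a(1+m)}\qquad\text{for }t\le t_g(m).$$
The function $R$ is concave and decreasing, with
$$\mu(m):=-R'(m)=\vartheta(m)+\frac{am}{2\vartheta(m)} .\tag{3}$$

For a vector $\mathbf m$ of nonnegative masses with sum at most one, put
$$\Phi(\mathbf m)=\sum_\ell U(m_\ell)+R\Big(\sum_\ell m_\ell\Big).\tag{4}$$
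Zero entries are omitted, so $\Phi(m)=U(m)+R(m)$ describes one clump and $\Phi(u,v)$ describes two.

**Theorem 1.** *Consider the scaling (1).*

*(i) For every sufficiently small $\delta>0$, w.h.p. the entries of $\mathbf m^\delta(S)$ sum to at most one for all configurations $S$, and simultaneously for all nonempty sets $\Sigma$ of configurations,*
$$F_t(\Sigma)\le\max_{S\in\Sigma}\Phi\big(\mathbf m^\delta(S)\big)+2\delta .$$

*(ii) Fix masses $m_0,\dots,m_{k-1}\ge0$ with sum at most one, and set $m_\ell=0$ for $\ell\ge k$. Let $\Sigma_\delta(\mathbf m)$ consist of the configurations with $|m_\ell(S)-m_\ell|\le\delta$ for all $\ell$. For every $\epsilon>0$ and every sufficiently small $\delta>0$, w.h.p. this set is nonempty and*
$$\big|F_t(\Sigma_\delta(\mathbf m))-\Phi(\mathbf m)\big|\le\epsilon .$$

### B. Averaging over the maps

The proof occupies Appendices A–D, and its outline explains formula (4).

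Clumps in different maps share almost no cells, and they can be chosen in only $e^{o(M)}$ ways. If their total mass is $m$, the remaining active cells can be chosen in about $e^{M(1-m)}$ ways. This choice affects a fraction $1-m^2$ of the active pairs. Equation (2) is the free energy of a random energy model [11] with that entropy and that variance.

The couplings, however, are not independent. A direct average of the Boltzmann factor can be dominated by rare maps in which the configuration happens to form a clump. We first remove the boundedly many maps in which a given configuration has appreciable mass. We then prove that the others have Gaussian exponential moments to the required accuracy. A truncated second moment shows that the resulting upper bound is attained.

## IV. The phases

### A. Equilibrium states

**Theorem 2.** *Consider the scaling (1), and let $\mathcal M$ be the set of maximizers of $\Phi(m)$ on $[0,1]$. For every $\epsilon>0$ the following hold w.h.p.*

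*(i) The value of $F_t$ on the set of all configurations is within $\epsilon$ of $\max_m\Phi(m)$.*

*(ii) Outside an exceptional set of configurations, the largest mass is within $\epsilon$ of $\mathcal M$ and all other masses are at most $\epsilon$. For $t>0$ the exceptional set has Gibbs probability exponentially small in $N$. For $t=0$ it contains no ground state.*

*(iii) If $t>0$ and $\mathcal M=\{m_*\}$, the entropy of the Gibbs measure, divided by $M$, is within $\epsilon$ of*
$$(1-m_*)\big(1-t_g(m_*)^2/t^2\big)_+ .$$

*Proof.* If a vector $\mathbf m$ has sum $s\le1$ and largest entry $x$, then
$$\Phi(\mathbf m)\le s\,U(x)/x+R(s)\le\Phi(s),$$
with $U(x)/x=0$ at $x=0$. The middle expression is continuous on the triangle $0\le x\le s\le1$. It equals $\max_m\Phi(m)$ only when $x=s\in\mathcal M$.

For small $\delta$, Theorem 1(i) therefore gives the upper bound in (i). It also bounds $F_t$ on the exceptional set by a number strictly below $\max_m\Phi(m)$. Theorem 1(ii) with $k=1$ gives the lower bound in (i), and (ii) follows.

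Finally, $F_t$ is convex in $t$, and its derivative is the entropy divided by $M$. When the maximizer is unique, the limit in (i) is differentiable in $t$, with derivative $\partial_tR(m_*)$. Comparing difference quotients proves (iii). ∎

### B. No clump: paramagnet and glass

When $m_*=0$, the entropy vanishes to leading order for $t\le\sqrt a/2$. The paramagnet therefore freezes at
$$T_g\simeq\frac12\sqrt{\frac{\alpha wf}{\log(1/f)}} .$$

In [5] the glass transition for $D=1$ is identified with the linear instability of the paramagnet. Put $\gamma_k=\sin(k\pi w)/(k\pi)$. The instability temperature $T_{PM}$ solves
$$2\alpha\sum_{k\ge1}\Big[\frac{f(1-f)\gamma_k}{T_{PM}-f(1-f)\gamma_k}\Big]^2=1 .$$
Since $|\gamma_k|\le w$ and $2\sum_k\gamma_k^2=w(1-w)$, we get $T_{PM}\le fw+f\sqrt{\alpha w}$. Thus $T_g/T_{PM}\to\infty$. At sparse activity the paramagnet runs out of entropy long before it becomes unstable.

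### C. Complete and partial clumps

When $m_*=1$ the clump is *complete*. When $0<m_*<1$ it is *partial*: it holds a fraction $m_*$ of the active cells, and the rest are scattered (see the end of Appendix C). The scattered cells form a vapour with positive entropy if $t>t_g(m_*)$. They are frozen if $t<t_g(m_*)$.

This makes five possible phases. All five occur for $D=1$ at the ratio $\omega=1/2$ used in [5]. At $t=0$ the clump is complete for $a\le1/32$, partial for $1/32<a<0.0585\ldots$, and absent at larger loads. Its mass is about one half when it disappears. A clump of mass $0.8$ coexists with a vapour at $(a,t)=(0.0385,\,0.14)$, and large $t$ gives the paramagnet.

## V. Phase diagram and storage capacity

### A. Critical loads

With the convention $\sup\emptyset=0$, define
$$a_g(t)=\sup\{a:\max_m\Phi(m)>\Phi(0)\},\qquad a_{CL}(t)=\sup\{a:\max_m\Phi'(m)>0\}.$$

**Theorem 3.** *Consider the scaling (1). If $a<a_g(t)$, the equilibrium configurations of Theorem 2(ii) are localized in exactly one map. If $a>a_g(t)$, they are localized in none. The landscape $\Phi(m)$ has a local maximum at positive mass if $a<a_{CL}(t)$, and is strictly decreasing if $a>a_{CL}(t)$.*

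*Both critical loads are nonincreasing in $t$, and*
$$a_g(0)=\max_{0<m\le1}\Big[\frac{U(m)}{1-(1-m)\sqrt{1+m}}\Big]^2,\qquad a_{CL}(0)=\max_{0\le m\le1}\frac{4(1+m)U'(m)^2}{(1+3m)^2}.\tag{5}$$
*In every dimension, both quantities in (5) are asymptotic to $\omega^2$ as $\omega\to0$.*

*Proof.* We have $\Phi'=U'-\mu$. The expression $\vartheta+am/(2\vartheta)$ increases with $\vartheta$ when $\vartheta^2\ge am/2$, and $t_g(m)^2\ge am/2$. By (3), $\mu(m)$ is therefore nondecreasing in $t$. For $m>0$ it is also strictly increasing in $a$. Together with Theorem 2, this proves the threshold statements and the monotonicity in $t$.

At $t=0$ we have $\mu(m)=\sqrt a\,(1+3m)/(2\sqrt{1+m})$, which gives (5). The bound $U'\le\omega/2$ gives $a_g(0)\le a_{CL}(0)\le\omega^2$. Conversely, $U(m)/\omega\to m/2$ as $\omega\to0$ at fixed $m$. Insert this in the first formula of (5), and then let $m\to0$. ∎

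To leading order, the largest number of maps compatible with localization at equilibrium is thus
$$L_{\max}=\frac{a_g(0)}{\omega}\,\frac{N}{\log(1/f)} .$$
This proves, for the binary model, the logarithmic law found in [4], and identifies its constant. The weak reentrance of the RS diagram in [5], where noise increases the capacity, is absent in this limit.

### B. Comparison with the replica-symmetric theory

Let $D=1$, let $J_w$ be the indicator of $[-w/2,w/2]$ on the circle of length one, and let $\mathsf G$ be the standard normal distribution function. At $T=0$, with $\chi=\lim(f-q)/T$, the saddle-point equations of [5] for the activity profile $\rho$ become
$$\begin{gathered}\rho=\mathsf G(u),\qquad u=\frac{J_w*\rho+\lambda}{\varsigma},\qquad\int\rho=f,\\ \chi\varsigma=\int\mathsf G'(u),\qquad \varsigma^2=2\alpha f(1-f)\sum_{k\ge1}\frac{\gamma_k^2}{(1-\chi\gamma_k)^2}.\end{gathered}\tag{6}$$
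Here $q$ is the Edwards–Anderson parameter and $\varsigma>0$ is the standard deviation of the cross-talk field.

**Proposition 4.** *In the scaling (1), if $a>\omega^2/8$, there is $c>0$ such that for all small $f$ every solution of (6) satisfies $\max\rho\le2f^c$. Its energy in the reference map, $-\frac12\int\rho\,(J_w*\rho)$, is then $o(f^2)$, so it has vanishing mass.*

The proof is in Appendix F. Throughout the window
$$\omega^2/8<a<a_g(0),$$
the true ground states are localized although equations (6) admit no clump at all. For $\omega=1/2$, taking $m=1/2$ in (5) shows that the endpoints differ by a factor greater than $1.87$. By Theorem 3, their ratio tends to $8$ as $\omega\to0$.

The factor $8$ comes from the concavity of $R$. At $t=0$, the first cells to leave the clump gain $\mu(1)=\sqrt{2a}$ per unit mass from cross-talk, whereas the last gain only $\mu(0)=\sqrt a/2$. Leakage can therefore stop after it has begun. The ratio of these two gains is $\sqrt8$.

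### C. Size of the place fields

For $D=1$, the second maximum in (5) is attained at $m=\min(1,\omega/2)$. The corresponding load is
$$\alpha_{CL}\log\frac1f=\begin{cases}\dfrac{2\omega(2+\omega)}{(2+3\omega)^2},&\omega\le2,\\[2mm]\dfrac1{2\omega},&\omega\ge2.\end{cases}$$
It is largest at $w=2f$, where it equals $1/4$. An optimum with $w$ of the order of $f$ was observed numerically in [5].

## VI. Transitions between maps

We use the Metropolis dynamics of [5]. At each step an active cell and a silent cell are chosen uniformly, and they are exchanged with probability $\min\{1,e^{-\Delta E/T}\}$.

For $\ell=0,1$, let $S^\ell$ consist of the $K$ cells closest in map $\ell$ to a prescribed site, with ties broken by a fixed rule. Start the chain at $S^0$. Let $\tau'$ be the first time at which some other map has at least as much mass as map $0$. Let $\tau$ be the hitting time of $S^1$. Define
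$$\Phi^\ddagger=\max_{0\le s\le1}\min\Big\{\Phi\big(\tfrac s2,\tfrac s2\big),\ \min_{s\le m\le1}\Phi(m)\Big\},\qquad\Delta=U(1)-\Phi^\ddagger .\tag{7}$$
The parameter $s$ labels a route. The clump shrinks to mass $s$, transfers this mass to the new map, and grows again.

**Theorem 5.** *In the scaling (1), suppose that $t>0$ and that $m=1$ maximizes $\Phi(m)$. Let $\epsilon>0$. Probabilities refer to both the maps and the dynamics.*

*(i) W.h.p., $\tau\ge\tau'\ge e^{M(\Delta-\epsilon)/t}$.*

*(ii) If $a\le2t^2$, or if $\Phi^\ddagger=2U(1/2)$, then w.h.p. $\tau\le e^{M(\Delta+\epsilon)/t}$.*

*(iii) If $D=1$ and $\omega\le1/2$, one of the two conditions in (ii) always holds, and*
$$\Delta=\min\Big\{\frac{\omega^2}8,\ U(1)-\min_{0\le m\le1}\Phi(m)\Big\}.\tag{8}$$

The proof is in Appendix E. The two terms in (8) correspond to the two scenarios of [7]. The first is a direct transfer through two half-clumps. It gives $\log\tau\simeq Nw^2/(8T)$, independently of the load. The second is evaporation followed by nucleation in the new map, and its barrier decreases with the load. Under the conditions of (ii), reaching a prescribed clump in a prescribed map has the same exponential cost as merely losing the original map.

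## VII. Discussion

### A. Relationship with previous studies

The function $R$ has close relatives in the theory of random submatrices with independent entries. Their optimal values were studied in [12], and in our order of limits in [13]. Erba, Krzakala, Pérez and Zdeborová [14] found by replicas that this problem behaves like a random energy model at low density. The line $a=2t^2$ in Theorem 5 corresponds to their dynamical threshold. At $t=0$, $R$ is the analogue of the first-moment curve for dense subgraphs with prescribed overlap with a planted clique [15, 16].

Several devices in the proofs are borrowed. Truncating a second moment by a flatness condition on all subsets comes from Balister, Bollobás, Sahasrabudhe and Veremyev [17], and was used in [15]. Combining a weak second-moment bound with concentration is due to Frieze [18]. Bounding resistance by a flow of random paths is classical [19].

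The additional work needed here is to handle Hebbian couplings, which can condense the activity in any of extensively many maps. The dynamics also requires extending the second-moment and concentration arguments from configurations to whole transition paths.

### B. Conclusion

In the sparse-coding limit the equilibrium of the network reduces to maximizing one explicit function, $U(m)+R(m)$. The failure of the RS theory then changes the leading constant of the capacity, because a partial clump can coexist with a glass.

These are leading-order results as $f\to0$. They do not contradict the simulations of [5] at $f=0.1$, and we make no numerical claim at that value. The critical loads concern equilibrium and the free-energy landscape, and do not describe basins of attraction. We have not determined the overlap distribution in the frozen phases. Transition times remain open for partial clumps, as does the matching upper bound outside the conditions of Theorem 5(ii).

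## Appendix A: Geometry of the condensed maps

In Appendices A–E, $f$ is small and $N$ is large given $f$. The sets of cells considered have at most $\Lambda K$ elements, for a fixed $\Lambda\ge1$, and estimates are uniform over such sets. The letter $c$ denotes positive constants that may change from line to line. They may depend on the fixed parameters, including $\Lambda$ and $\delta\in(0,1)$, but not on $f$, $N$ or the tolerance $\epsilon$.

Cut each coordinate circle into intervals containing between $d_c$ and $2d_c$ sites. Their products are called *boxes*. A box has at most $cK$ sites, the number of boxes is bounded in $N$, and the neighbours of any site lie in $3^D$ boxes.

A box is *dense* for $S$ in map $\ell$ if it contains at least $K/h^3$ cells of $S$. There are at most $\Lambda h^3$ dense boxes. The *core* $C_\ell(S)$ is the set of cells of $S$ lying in them. Put
$$I(S)=\{\ell:m_\ell(S)>\delta\},\qquad C(S)=\bigcup_{\ell\in I(S)}C_\ell(S).$$

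**Lemma A.** *(i) For every map and every $S$,*
$$Y_\ell(S)\le Y_\ell(C_\ell(S))+cK^2/h^3,\qquad m_\ell(S)\le|C_\ell(S)|/K+o(1).$$

*(ii) W.h.p. the maps are transverse, meaning that any two boxes of different maps share at most $cfK$ cells. In that case every configuration satisfies*
$$|I(S)|\le2/\delta,\qquad\sum_{\ell\in I(S)}m_\ell(S)\le|C(S)|/K+o(1).$$

*Proof.* Each cell has at most $3^DK/h^3$ neighbours in $S\setminus C_\ell(S)$. This gives the first inequality.

In each coordinate direction there are of order $f^{-1/D}$ slabs of boxes, so one slab contains no dense box. Cutting the torus along these slabs embeds the core in $\mathbb R^D$ without separating any neighbours. Replace each site of the core by a unit cube, and call the union $Q$. Then
$$2Y_\ell(C_\ell(S))\le\iint_{Q\times Q}\mathbf 1\{|x-y|\le d_c+\sqrt D\}\,dx\,dy .$$
By Riesz's rearrangement inequality [20, Theorem 3.7], this integral is largest, at given volume, when $Q$ is a ball. Hence $Y_\ell(S)/K^2\le U(|C_\ell(S)|/K)+o(1)$. Uniform continuity of $U^{-1}$ on compact intervals proves (i).

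The number of cells in two given boxes of different maps is hypergeometric, with mean at most $cfK$. It exceeds twice this bound with probability exponentially small in $N$. There are $O(N^2)$ choices of maps and boxes, so transversality holds w.h.p.

Two cores in different maps then share at most $ch^6fK=o(K)$ cells. Thus, for any set $I$ of boundedly many maps,
$$\sum_{\ell\in I}m_\ell(S)\le\frac1K\Big|\bigcup_{\ell\in I}C_\ell(S)\Big|+o(1)\le1+o(1).$$
This rules out a subset of $I(S)$ with $\lfloor2/\delta\rfloor+1$ elements. We may therefore take $I=I(S)$. ∎

## Appendix B: Averages over the uncondensed maps

### 1. One random map

We omit the index $\ell$ and put $\bar X(S)=\min\{|X(S)|,\delta^2K\}$. Since $X(S)\ge-cwK$ and $U(\delta)\le\delta^2/2$, we have $|X(S)|=\bar X(S)$ whenever $m(S)\le\delta$.

**Lemma B1.** *For deterministic sets $S,S'$,*
$$\mathbb EX(S)=0,\qquad\mathbb EX(S)X(S')=\frac w2\Big[\frac{|S\cap S'|^2}{K^2}+o(1)\Big],\tag{B1}$$
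$$\mathbb EX(S)^4\le cw^2,\qquad\mathbb Ee^{h\bar X(S)/(4\delta)}\le c,\qquad\mathbb P\big(m(S)>\delta\big)\le e^{-cM}.\tag{B2}$$

*Proof.* **Covariance.** Let $\xi_{ij}$ be the indicator that cells $i\ne j$ are neighbours, minus $p$. It has mean zero and variance $v=p(1-p)$, and $\sum_{j\ne i}\xi_{ij}=0$. Exchangeability then gives
$$\mathbb E\xi_{12}\xi_{13}=-\frac v{N-2},\qquad\mathbb E\xi_{12}\xi_{34}=\frac{2v}{(N-2)(N-3)} .$$
Now $KX(S)$ is the sum of $\xi_{ij}$ over the pairs in $S$. Identical pairs give the main term of (B1), and all other pairs contribute $O(wf)$.

**Moments.** We use the inequality of Giné, Latała and Zinn [21, Section 3], combined with decoupling [22, Theorem 3.1.1], in the following form. Let $\eta_x$ be independent centred variables with $|\eta_x|\le1$ and variance at most $\sigma^2$. Let $G$ be a symmetric matrix with zero diagonal. There is a universal $c_0$ such that, for $q\ge2$,
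$$\Big\|\sum_{x,y}G_{xy}\eta_x\eta_y\Big\|_q\le c_0\Big(\sqrt q\,\sigma^2\|G\|_F+q\sigma^2\|G\|_{\rm op}+q^{3/2}\sigma\max_x\|G_{x\cdot}\|_2+q^2\max_{x,y}|G_{xy}|\Big).$$

Put $k=|S|$ and suppose $k\ge16$. The image of $S$ is a uniform $k$-set of sites. Let $\hat S$ contain each site independently with probability $k/(2N)$. By Chebyshev's inequality, $k/4\le|\hat S|\le k$ with probability at least $1/2$.

For $k/4\le j\le k$, averaging $X$ over the $j$-subsets of a $k$-set multiplies it by $j(j-1)/(k(k-1))\ge1/20$. Jensen's inequality therefore gives
$$\mathbb E|X(S)|^q\le2\cdot20^q\,\mathbb E|X(\hat S)|^q .$$

Take for $G$ the adjacency matrix of the sites, with $p$ subtracted off the diagonal. Its row sums vanish, so $2KX(\hat S)=\sum G_{xy}\eta_x\eta_y$, where $\eta_x$ is the centred indicator of $x\in\hat S$. Here $\sigma^2\le\Lambda f$, $\|G\|_F\le N\sqrt p$, $\|G\|_{\rm op}\le2Np$ and $\|G_{x\cdot}\|_2\le\sqrt{Np}$. Since $q^{3/2}\sqrt{w/K}\le qw+q^2/K$, we obtain
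$$\|X(S)\|_q\le c\big(\sqrt{qw}+qw+q^2/K\big).\tag{B3}$$
This is trivial for $k<16$. It proves the fourth-moment bound.

**Large deviations.** Suppose $Y(S)\ge xK^2$ with $x\ge h^{-5/2}$. By Lemma A(i), the core contains at least $xK^2/2$ pairs of neighbours, and hence at least $j=\lceil K\sqrt x\rceil$ cells.

A given union of at most $\Lambda h^3$ boxes receives $j$ or more cells of $S$ with probability at most
$$\binom{|S|}j(ch^3f)^j\le(ch^{17/4}f)^j .$$
The number of such unions is bounded in $N$. Hence
$$\mathbb P\big(Y(S)\ge xK^2\big)\le e^{-M\sqrt x/2}\qquad(x\ge h^{-5/2}).\tag{B4}$$
Taking $x=U(\delta)$ proves the last bound in (B2).

**Exponential moment.** It suffices to prove that $\mathbb P(\bar X(S)>y)\le e^{-hy/(2\delta)}$ for $4/h\le y<\delta^2K$.

If $y\le Kh^{-5/2}$, take $q=hy/(2\delta)$. The right side of (B3) is then $o(y)$, and Markov's inequality gives the claim. For larger $y$, the event $X(S)<-y$ is impossible, while $X(S)>y$ implies $Y(S)>yK$. Apply (B4) with $x=y/K$, noting that $\sqrt x\ge x/\delta$. ∎

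### 2. Gaussian form of the cross-talk

Fix a set $I$ of boundedly many maps and condition on them. Define
$$W(S)=\frac1K\sum_{\ell\notin I}X_\ell(S),\qquad\mathcal N(S)=\{m_\ell(S)\le\delta\text{ for all }\ell\notin I\}.$$
The event $\mathcal N(S)$ implies $\mathcal N(S')$ for every $S'\subset S$.

Let $[S]$ be the indicator of the unordered pairs inside $S$. For $g=\sum_jb_j[S_j]$, the quantity $W(g)=\sum_jb_jW(S_j)$ depends only on $g$. For functions on pairs we use the inner product $\langle g,g'\rangle=K^{-2}\sum_{i<j}g_{ij}g'_{ij}$ and its norm.

**Lemma B2.** *Suppose that each $S_j$ is contained in $V$ or in $V'$, and that $\sum_j|b_j|\le1/(16\delta)$. Then*
$$\mathbb E\big[e^{MW(g)};\,\mathcal N(V)\cap\mathcal N(V')\big]=\exp\Big(M\Big[\frac a2\|g\|^2+o(1)\Big]\Big).$$

*Proof.* The expectation factorizes over the maps. For one map, put $Q=h\sum_jb_jX(S_j)$, and let $\mathcal A$ be the event $m(V),m(V')\le\delta$. Lemma B1 and convexity give
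$$\mathbb EQ=0,\quad\mathbb EQ^2=h^2w\big(\|g\|^2+o(1)\big),\quad\mathbb EQ^4\le c(h^2w)^2,\quad\mathbb E[e^{4|Q|};\mathcal A]\le c .$$
Moreover, $\mathbb P(\mathcal A^c)\to0$ as $N\to\infty$.

Use $|e^Q-1-Q-Q^2/2|\le|Q|^3e^{|Q|}$. By Hölder's inequality, the right side has expectation at most $c(h^2w)^{3/2}$ on $\mathcal A$. Since $h^2w\to0$, it follows that
$$\log\mathbb E[e^Q;\mathcal A]=\tfrac12h^2w\big(\|g\|^2+o(1)\big).$$
Sum over the maps and use $Lh^2w=(a+o(1))M$. ∎

### 3. Concentration

Let $\tilde X_\ell(S)=X_\ell(S)\mathbf 1\{m_\ell(S)\le\delta\}$ and $\tilde W=K^{-1}\sum_{\ell\notin I}\tilde X_\ell$. Then $|\tilde X_\ell|\le\bar X_\ell$ and $\tilde W\le W$. On $\mathcal N(S)$ we have $\tilde W(S)=W(S)$.

For positive weights $z=(z_S)$, let $\Psi(z)$ be either of the following:

- the sum of the weights over a given nonempty set of configurations;
- the effective conductance between two given configurations, when configurations $S,S'$ differing by one exchange are joined by an edge of conductance $\min(z_S,z_{S'})$.

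**Lemma B3.** *Let $0<b\le1/(16\delta)$, and let $\Psi$ and the weights $z^0$ depend only on the maps in $I$. Put $\Gamma=\log\Psi(z^0e^{bM\tilde W})$. For $0<\epsilon\le1$,*
$$\mathbb P\big(|\Gamma-\mathbb E\Gamma|>\epsilon M\big)\le2e^{-c\epsilon^2M}.$$
*In particular, suppose that for every $\epsilon>0$ we have $\mathbb P(\Gamma\ge(x-\epsilon)M)\ge e^{-\epsilon M}$ when $f$ is small and $N$ is large. Then, for every $\epsilon>0$, w.h.p. $\Gamma\ge(x-\epsilon)M$.*

*Proof.* For each $z$ there is a measure $\nu$ on configurations, of total mass at most $2$, such that for every vector $u$,
$$e^{|\log\Psi(ze^u)-\log\Psi(z)|}-1\le\sum_S\nu(S)\big(e^{|u_S|}-1\big).\tag{B5}$$
For a sum of weights, take the normalized weights and use Jensen's inequality.

For a conductance, let $\nu_e$ be the fraction of the power dissipated in edge $e$. Suppose that the edge conductances are multiplied by factors $r_e$. Dirichlet's principle bounds the ratio of new to old effective conductance by $\sum_e\nu_er_e$. Thomson's principle bounds the inverse ratio by $\sum_e\nu_e/r_e$; both principles are in [19, Chapter 2]. For $e=\{S,S'\}$ we have $|\log r_e|\le\max(|u_S|,|u_{S'}|)$. So (B5) holds with $\nu(S)=\sum_{e\ni S}\nu_e$.

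Let $d_\ell$ be $\Gamma$ minus its value with map $\ell$ omitted. Conditionally on all other maps, (B5), (B2) and the Cauchy–Schwarz inequality give
$$\mathbb E\big(e^{|d_\ell|}-1\big)^2\le4\max_S\mathbb E\big[(bh\bar X(S))^2e^{2bh\bar X(S)}\big]\le ch^2w .$$

Reveal the maps in order, and write $\mathbb E_\ell$ for expectation given those up to $\ell$. The martingale increment of $\Gamma$ at step $\ell$ is $\mathbb E_\ell d_\ell-\mathbb E_{\ell-1}d_\ell$. For $|\lambda|\le1$ we have
$$e^{\lambda d}\le1+\lambda d+\lambda^2(e^{|d|}-1)^2 .$$
By Jensen's inequality, the increment therefore has conditional moment generating function at most $e^{c\lambda^2h^2w}$. Thus $\mathbb Ee^{\lambda(\Gamma-\mathbb E\Gamma)}\le e^{c\lambda^2M}$, which gives the tail bound.

Under the additional hypothesis, the tail bound forces $\mathbb E\Gamma\ge(x-\epsilon-c\sqrt\epsilon)M$ for all small $\epsilon$. Applying the tail bound once more proves the last assertion. ∎

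## Appendix C: Upper bound on the landscape

We prove Theorem 1(i). Take $\epsilon=\delta/4$, with $\delta$ small enough for the two applications of Lemma B2 below.

Fix $I$ with $|I|\le2/\delta$ and condition on its maps. Let $\mathcal F_I$ be the family of sets of at most $K$ cells that can be covered by at most $h^3$ boxes from each map in $I$. Such a cover has at most $ch^3K$ cells, and the number of covers is bounded in $N$. Therefore $\log|\mathcal F_I|=O(K\log h)=o(M)$.

Take $C\in\mathcal F_I$, and put $m=|C|/K$ and $\vartheta=\vartheta(m)\ge\sqrt a/2$. Lemma B2 with $g=(2\epsilon/a)[C]$ gives
$$\mathbb P\big(W(C)>\epsilon,\ \mathcal N(C)\big)\le e^{-M(\epsilon^2/a-o(1))}.$$
There are at most $e^{M(1-m+o(1))}$ configurations containing $C$. Lemma B2 with $g=([S]-[C])/\vartheta$ thus gives
$$\mathbb E\sum_{S\supset C}e^{M(W(S)-W(C))/\vartheta}\,\mathbf 1_{\mathcal N(S)}\le e^{M(R(m)/\vartheta+o(1))}.$$

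There are polynomially many sets $I$. By Markov's inequality and a union bound, w.h.p. the following holds for all $I$ and $C$:
$$\frac\vartheta M\log\sum_{S\supset C}e^{MW(S)/\vartheta}\,\mathbf 1_{\mathcal N(S)}\le R(m)+2\epsilon .$$
Since $t\le\vartheta$, monotonicity of $\ell^q$ norms allows us to replace $\vartheta$ by $t$ on the left. For $t=0$ the expression becomes a maximum.

Partition $\Sigma$ into classes $\Sigma_{I,C}$ according to the values of $I(S)$ and $C(S)$. By Lemma A there are $e^{o(M)}$ classes. Each member of a class satisfies $\mathcal N(S)$, and $X_\ell(S)/K\le U(m_\ell(S))$. Hence
$$F_t(\Sigma_{I,C})\le\max_{S\in\Sigma_{I,C}}\sum_{\ell\in I}U(m_\ell(S))+R(|C|/K)+2\epsilon .\tag{C1}$$

Lemma A(ii) gives $\sum_\ell(m_\ell(S)-\delta)_+\le|C|/K\le1$. Also, $U'(x)\le x$ implies
$$\sum_{\ell\in I}\big[U(m_\ell(S))-U(m_\ell(S)-\delta)\big]\le\delta(1+o(1)).$$
As $R$ is decreasing, (C1) is at most $\max_{S\in\Sigma}\Phi(\mathbf m^\delta(S))+3\delta/2+o(1)$. Summing over the classes adds $o(1)$. ∎

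Since $R'\le-\sqrt a/2$, bound (C1) also shows that, for small $\delta$, configurations in which $|C(S)|/K$ exceeds $\sum_{\ell\in I(S)}m_\ell(S)$ by a fixed amount are negligible at equilibrium. A positive equilibrium mass is therefore the fraction of active cells lying in dense boxes of the recalled map.

## Appendix D: Lower bound on the landscape

### 1. A second-moment estimate

We continue to condition on a fixed set $I$ of maps. A *template* consists of boundedly many blocks, each of at most $K$ cells, and a graph on the blocks, with loops allowed. The *pinned* blocks are given disjoint sets of cells. For the *free* blocks only the sizes are given.

A *placement* $\phi$ fills the free blocks with disjoint sets of unpinned cells. Let $V_\phi$ be the union of all blocks, and let $g_\phi$ be the indicator of the pairs of cells whose blocks are adjacent. We write $\mathbb A$ for the uniform average over placements, or over pairs of placements. For two placements $\phi,\phi'$, let $O$ be their set of common free cells, and let $g_\cap=g_\phi g_{\phi'}$.

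The pairs between disjoint sets $P,Q$ have indicator $[P\cup Q]-[P]-[Q]$. Hence $g_\phi$ is a combination of functions $[S]$ with $S\subset V_\phi$, whose coefficients have bounded absolute sum. The same holds for $g_\cap$, by passing to intersections of blocks. Given $b>0$ and the number of blocks, we choose $\delta$ so small that Lemma B2 applies to all the combinations below.

Fix $\epsilon\in(0,1)$. Call $\phi$ *flat* if $\mathcal N(V_\phi)$ holds and
$$\big|W(S)-ab\langle g_\phi,[S]\rangle\big|\le\epsilon\qquad\text{for all }S\subset V_\phi .$$
Put
$$Z_\phi=\mathbb E\big[e^{bMW(g_\phi)};\ \phi\text{ flat}\big],\qquad\zeta_\phi=Z_\phi^{-1}e^{bMW(g_\phi)}\mathbf 1\{\phi\text{ flat}\},$$
so that $\mathbb E\zeta_\phi=1$.

**Lemma D.** *We have $M^{-1}\log Z_\phi=\frac12ab^2\|g_\phi\|^2+o(1)$. For every deterministic nonempty set $\mathcal B$ of pairs of placements,*
$$\mathbb E\,\mathbb A\big[\zeta_\phi\zeta_{\phi'}\mathbf 1_{\mathcal B}\big]\le\exp\Big(M\big[\max_{\mathcal B}\Xi+c\epsilon\big]\Big),\qquad\Xi=\frac{ab^2}2\|g_\cap\|^2-\frac{|O|}K .$$

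*Proof.* With $\mathcal N(V_\phi)$ in place of flatness, the first formula is Lemma B2. Now apply that lemma to $bg_\phi\pm\eta[S]$, with $0<\eta\le1$. It shows that a violation of flatness at a given $S$ accounts for a fraction at most $2e^{M(c\eta^2-\eta\epsilon+o(1))}$ of the expectation. There are at most $2^{\Lambda K}=e^{o(M)}$ subsets $S$. For small $\eta$ their total contribution is negligible.

If $\phi$ is flat, linearity gives $W(g_\cap)\le ab\|g_\cap\|^2+c\epsilon$. Write
$$W(g_\phi)+W(g_{\phi'})=W(g_\phi+g_{\phi'}-g_\cap)+W(g_\cap).$$
The function $g_\phi+g_{\phi'}-g_\cap$ is an indicator, with squared norm $2\|g_\phi\|^2-\|g_\cap\|^2$. Applying Lemma B2 to it and dividing by $Z_\phi Z_{\phi'}$ gives
$$\mathbb E\zeta_\phi\zeta_{\phi'}\le\exp\Big(M\big[\tfrac12ab^2\|g_\cap\|^2+c\epsilon\big]\Big).$$
Finally, the fraction of pairs of placements with $|O|=j$ is at most $2^{\Lambda K}(2\Lambda f)^j=e^{-jh+o(M)}$. Sum over $j$. ∎

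### 2. Proof of Theorem 1(ii)

The upper bound follows from part (i) and the continuity of $\Phi$. For the lower bound, put $m=\sum_\ell m_\ell$. Suppose first that $t\ge t_g(m)$, and put $b=1/t$.

**Choice of the clumps.** Take $I=\{0,\dots,k-1\}$ and condition on these maps, which we may assume transverse. In each map $\ell\in I$ choose the $\lfloor m_\ell K\rfloor$ cells closest to some site, and let $C$ be the union of these balls. By transversality, each cell has at most $cfK$ neighbours in map $\ell$ that belong to the other balls. Thus $|C|\le K$ and
$$|C|/K=m+o(1),\qquad Y_\ell(C)/K^2=U(m_\ell)+o(1).$$

For a uniformly chosen configuration $S\supset C$, the mean of $\sum_{\ell\in I}[Y_\ell(S)-Y_\ell(C)]$ is at most $cwK^2$. So there is a family $\mathcal S$, containing at least half of these configurations, on which $m_\ell(S)=m_\ell+o(1)$ for all $\ell\in I$.

**Second moment.** Use the template with pinned block $C$ and one free block of size $K-|C|$, adjacent to itself and to $C$. Placements are the configurations containing $C$, and there are $e^{M(1-m+o(1))}$ of them. If two of them share $qK$ cells, then
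$$\Xi=(q-m)\Big[\frac{ab^2}4(q+m)-1\Big]+o(1)\le o(1),$$
because $ab^2(1+m)\le4$.

Thus $\mathbb A[\zeta_\phi\mathbf 1_{\mathcal S}]$ has mean at least $1/2$ and second moment at most $e^{c\epsilon M}$. By the Paley–Zygmund inequality, it is at least $1/4$ with probability at least $e^{-c\epsilon M}/16$. A flat placement has $W(C)\ge-\epsilon$, so on this event
$$\sum_{S\in\mathcal S}e^{bM\tilde W(S)}\ge e^{M(bR(m)-c\epsilon)}.\tag{D1}$$
Since $\epsilon$ is arbitrary, Lemma B3 shows that (D1) holds w.h.p.

**Removal of further clumps.** We must discard the terms of (D1) for which $\mathcal N(S)$ fails. By Lemma B1, a union bound and Chebyshev's inequality, w.h.p. $\mathcal N(C)$ holds and $|W(C)|\le\epsilon$.

The expectation of $e^{bM(\tilde W(S)-W(C))}\mathbf 1_{\mathcal N(C)}$ is a product over $L'=L+1-k$ maps. Each factor is $x+x'$, where
$$x=\mathbb E\big[e^{bh(X(S)-X(C))};\,m(S)\le\delta\big],\qquad x'=\mathbb E\big[e^{-bhX(C)};\,m(C)\le\delta<m(S)\big].$$
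The proof of Lemma B2 gives $x\ge1/2$. The Cauchy–Schwarz inequality and (B2) give $x'\le e^{-cM}$. The part of the expectation on which $\mathcal N(S)$ fails is therefore
$$(x+x')^{L'}-x^{L'}\le e^{-cM}x^{L'}.$$

Summed over $S$, this is at most $e^{M(bR(m)-c+o(1))}$, with $c$ independent of $\epsilon$. For small $\epsilon$, Markov's inequality shows that the discarded terms are negligible in (D1). The remaining configurations lie in $\Sigma_\delta(\mathbf m)$ and have $H(S)=\sum_\ell U(m_\ell)+W(S)+o(1)$. This proves the lower bound for $t\ge t_g(m)$.

**Lower temperatures.** The function $b\mapsto bF_{1/b}(\Sigma_\delta(\mathbf m))$ has derivative at most $F_0(\Sigma_\delta(\mathbf m))$. At any two fixed points of $(0,1/t_g(m)]$, we have shown that it is arbitrarily close to
$$b\sum_\ell U(m_\ell)+1-m+\frac{ab^2}4(1-m^2).$$
Take a difference quotient near $b=1/t_g(m)$. Up to an arbitrarily small error, this gives
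$$F_0(\Sigma_\delta(\mathbf m))\ge\sum_\ell U(m_\ell)+(1-m)\sqrt{a(1+m)} .$$
Since $F_t\ge F_0$, the lower bound follows for $0\le t<t_g(m)$. ∎

## Appendix E: Transition times

Put $z_S=e^{MH(S)/t}$. The chain is reversible with respect to these weights.

### 1. Lower bound

Lemma A shows that w.h.p. map $1$ has the largest mass in $S^1$, so $\tau'\le\tau$. Along the trajectory consider
$$u=(m_0(S)-\delta)_+,\qquad v=\sum_{\ell\ge1}(m_\ell(S)-\delta)_+ .$$
One exchange changes each $Y_\ell$ by at most $K$, and at most $2/\delta$ masses exceed $\delta$ at any time. Hence $u$ and $v$ move by steps of size $o(1)$.

Initially $u\ge1-2\delta$ and $v\le2\delta$, whereas $u\le v$ at time $\tau'$. At the first time that $u\le v$, both equal $s/2+o(1)$, where $s=u+v$. By then $u+v$ has come within $2\delta$ of every point of $[s,1]$. Since $\Phi(u,v)\le\Phi(u+v)$, definition (7) shows that, for small $\delta$, the chain has visited
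$$\Sigma=\{S:\Phi(u,v)\le\Phi^\ddagger+\epsilon\}.$$

Superadditivity gives $\Phi(\mathbf m^\delta(S))\le\Phi(u,v)$. Theorem 1(i) then gives $F_t(\Sigma)\le\Phi^\ddagger+2\epsilon$. By (B1) and Chebyshev's inequality, $H(S^0)\ge U(1)-\epsilon$ w.h.p. By stationarity, the probability of being in $\Sigma$ at any given time is at most
$$\sum_{S\in\Sigma}z_S/z_{S^0}\le e^{-M(\Delta-3\epsilon)/t}.$$
A union bound over times proves Theorem 5(i). ∎

### 2. Upper bound

Let $\mathcal C$ be the effective conductance between $S^0$ and $S^1$ for the weights $z$. The commute-time identity [19, Chapter 2] bounds the mean of $\tau$, given the maps, by
$$K(N-K)\,\mathcal C^{-1}\sum_Sz_S .$$
By Theorem 2(i) and Markov's inequality, it suffices to show that w.h.p. $\frac tM\log\mathcal C$ is at least $\Phi^\ddagger$ minus an arbitrarily small constant.

Take $I=\{0,1\}$ and condition on these maps, assumed transverse. Replacing $W$ by $\tilde W$ lowers the weights, and so gives a conductance $\tilde{\mathcal C}\le\mathcal C$. We bound $\tilde{\mathcal C}$ by constructing a flow. Suppose first that $a\le2t^2$, and let $s$ attain the maximum in (7).

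**The template.** Fix a large integer $r$. Constants in $O(1/r)$ below do not depend on $r$, whereas $c$, $\Lambda$ and $\delta$ may.

The set $P=S^0\cap S^1$ has $o(K)$ cells, and it remains active throughout. Order $S^\ell\setminus P$ by distance from its centre. Divide it into $r$ consecutive *shells* of $K_r=\lfloor(K-|P|)/r\rfloor$ cells. Fewer than $r$ cells are left over on each side, and these will be exchanged at the very end. All these cells are pinned. Every free block will also have $K_r$ cells.

A *stage of type $(i,j)$* consists of the $i$ innermost shells of $S^0$, the $j$ innermost shells of $S^1$, and $r-i-j$ free blocks. We pass through the types
$$(r,0)\longrightarrow(\lfloor sr\rfloor,0)\longrightarrow(0,\lfloor sr\rfloor)\longrightarrow(0,r)$$
along straight segments, exchanging one block at a time. After each change of type we replace all the current free blocks, one by one, with new ones. Each block exchange creates a new stage, and no free block is reused.

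By (7) and the convexity of $U$, every type visited satisfies
$$\Phi(i/r,j/r)\ge\Phi^\ddagger-O(1/r).\tag{E1}$$
Two blocks are adjacent if at least one is free and they occur in a common stage. In particular, each free block has a loop. We apply Lemma D with $b=t^{-1}(1+1/r)^{-1/2}$, so that
$$\tfrac12ab^2(1+1/r)\le1 .\tag{E2}$$

**Counting common pairs.** Choose a reference stage, of type $(i,j)$. Put $m=(i+j)/r$, and let $O_*$ be its set of free cells under $\phi$. Order the free blocks as follows. First come those of the reference stage, then the later ones in order of appearance, and then the earlier ones in reverse order of disappearance.

For a later block, all free neighbours preceding it in this order are present in its first stage. For an earlier block, they are all present in its last stage. Also, a free block survives at most one change of type. It therefore has at most one pinned neighbour beyond those of any given stage containing it.

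Consequently, a free cell outside $O_*$ has at most $(r+1)K_r\le(1+1/r)K$ neighbours, for $g_\phi$, among the pinned cells, its own block and the preceding blocks. The pairs of $g_\phi$ within the union of $O_*$ and the pinned cells number at most $K^2[(1-m^2)/2+1/r]$. Every pair of $g_\cap$ lies within the union of $O$ and the pinned cells. Hence
$$\|g_\cap\|^2\le\frac{1-m^2}2+\frac1r+\Big(1+\frac1r\Big)\frac{|O\setminus O_*|}K .\tag{E3}$$

If the reference stage is the initial one, then $O_*$ is empty and the first two terms are absent. By (E2), $\Xi\le0$ for all pairs of placements. Lemma D and the Paley–Zygmund inequality give
$$\mathbb P\big(\mathbb A\zeta_\phi\ge\tfrac12\big)\ge\tfrac14e^{-c\epsilon M}.\tag{E4}$$

**The flow.** Exchange the cells of consecutive stages one pair at a time, in order of their indices. Each placement then gives a path $S_0(\phi),\dots,S_{n_*}(\phi)$ from $S^0$ to $S^1$, with $n_*\le cK$.

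For step $n$, use the last completed stage as the reference stage. If $S_n(\phi)=S_n(\phi')$, then $O$ contains all of $O_*$ except at most one block. By (E2) and (E3), such pairs satisfy
$$\Xi\le\frac{ab^2}4(1-m^2)-(1-m)+O(1/r).\tag{E5}$$

If $\phi$ is flat, then $\tilde W=W$ along its path. At both ends of step $n$, all but at most one block of the reference stage are active. The shells give a lower bound on the contributions of maps $0$ and $1$, and flatness gives one on $W$. Thus $H$ is at least
$$H_n=U(i/r)+U(j/r)+\frac{ab}2(1-m^2)-O(1/r)-\epsilon\tag{E6}$$
at both ends of the step.

When $\mathbb A\zeta_\phi>0$, average the unit flows along these paths with weights proportional to $\zeta_\phi$. Thomson's principle and the Cauchy–Schwarz inequality over the steps give
$$\frac1{\tilde{\mathcal C}}\le\frac{n_*\,\Theta}{(\mathbb A\zeta_\phi)^2},\qquad\Theta=\sum_{n<n_*}e^{-MH_n/t}\,\mathbb A\big[\zeta_\phi\zeta_{\phi'}\mathbf 1\{S_n(\phi)=S_n(\phi')\}\big].$$

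The condition $a\le2t^2$ implies $t\ge t_g(m)$ for all $m$, so $R(m)=t(1-m)+a(1-m^2)/(4t)$. Combining Lemma D with (E1), (E5) and (E6), and using $b=1/t+O(1/r)$, we obtain
$$\mathbb E\Theta\le\exp\Big(-\frac Mt\big[\Phi^\ddagger-O(1/r)-c\epsilon\big]\Big).$$

Let $c$ be the constant in (E4). By Markov's inequality, $\Theta\le8e^{c\epsilon M}\mathbb E\Theta$ except with probability $\frac18e^{-c\epsilon M}$. Hence, with probability at least $\frac18e^{-c\epsilon M}$,
$$\frac tM\log\tilde{\mathcal C}\ge\Phi^\ddagger-O(1/r)-c\epsilon ,$$
after enlarging $c$. Here $\epsilon$ can be taken arbitrarily small once $r$ and $\delta$ are fixed. Lemma B3 therefore makes the bound hold w.h.p. Taking $r$ large completes this case.

If $\Phi^\ddagger=2U(1/2)$, take $s=1$. There are then no free blocks, so $g_\phi=0$ and $\Xi=0$. The same proof applies with $m=1$ throughout, and the condition $a\le2t^2$ is not needed. This proves Theorem 5(ii). ∎

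### 3. One-dimensional maps

Put $\kappa=\omega/2\le1/4$. Then $U(m)=m^2/2$ for $m\le\kappa$, and $U(m)=\kappa m-\kappa^2/2$ for $m\ge\kappa$. The choices $s=1$ and $s=0$ in (7) give
$$\Phi^\ddagger\ge\max\{2U(1/2),\ \min_m\Phi(m)\}.\tag{E7}$$
We show that no other $s$ does better. For $s\ge2\kappa$,
$$\Phi(\tfrac s2,\tfrac s2)=\Phi(s)-\kappa^2/2\le U(1)-\kappa^2/2=2U(1/2).$$
For $s\le2\kappa$ we have $\Phi(\frac s2,\frac s2)=s^2/4+R(s)$. The assumption that $1$ maximizes $\Phi$ gives $\mu(1)\le\kappa$.

Suppose that $a>2t^2$. Then $\mu(1)=\sqrt{2a}$, so $a\le\kappa^2/2$ and $t<\kappa/2$. Taking $\vartheta=\kappa/2$ in (2) gives $R(s)\le3\kappa/4-\kappa s/2$. For $s\le2\kappa$ it follows that
$$\Phi(\tfrac s2,\tfrac s2)\le3\kappa/4\le\kappa(1-\kappa)=2U(1/2).$$
Thus $\Phi^\ddagger=2U(1/2)$, and (E7) is an equality.

Suppose instead that $a\le2t^2$. Then $t\le\mu(1)\le1/4$, so $R''=-a/(2t)\ge-1/4$. Hence $s^2/4+R(s)$ is convex. On $[\kappa,1]$, $\Phi$ is concave with $\Phi'(1)\ge0$, and is therefore nondecreasing. So $\Phi$ has a global minimizer $m_b\le\kappa$.

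For $s\le m_b$, the expression maximized in (7) is at most $\Phi(m_b)$. For $m_b\le s\le2\kappa$, convexity gives
$$\Phi(\tfrac s2,\tfrac s2)\le\max\{\Phi(\tfrac{m_b}2,\tfrac{m_b}2),\Phi(\kappa,\kappa)\}\le\max\{\Phi(m_b),2U(1/2)\}.$$
Again (E7) is an equality. Since $U(1)-2U(1/2)=\omega^2/8$, this proves Theorem 5(iii). ∎

## Appendix F: The replica-symmetric equations at zero temperature

We prove Proposition 4. The ratio $\mathsf G'/\sqrt{\mathsf G}$ is bounded, so (6) gives $0\le\chi\varsigma=O(\sqrt f)$. Since $|1-\chi\gamma_k|\le1+\chi w$, it also gives
$$\varsigma(1+\chi w)\ge\sqrt{\alpha f(1-f)w(1-w)} .$$
Hence $\varsigma\ge(1-o(1))f\sqrt{a/h}$.

Next, $J_w*\rho\ge0$ implies $\mathsf G(\lambda/\varsigma)\le f$, and so $\lambda/\varsigma\le-(1-o(1))\sqrt{2h}$. Choose $\kappa'$ with $\omega/2<\kappa'<\sqrt{2a}$. The last two estimates show that, for some $c>0$ and all small $f$,
$$J_w*\rho(x)\le\kappa'f\quad\Longrightarrow\quad\rho(x)\le f^c .\tag{F1}$$

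By averaging, some interval of length $2w$ carries activity at most $2wf$. On its middle half, (F1) gives $\rho\le f^c$.

Suppose that $\rho$, which is continuous, reaches the value $2f^c$. Move to the right from that middle half, and let $x$ be the first point where this happens. Then $\rho\le2f^c$ on $[x-w/2,x]$, so
$$J_w*\rho(x)\le wf^c+w/2\le\kappa'f .$$
This contradicts (F1). Thus $\max\rho\le2f^c$, and $\frac12\int\rho\,(J_w*\rho)\le wf^{1+c}=o(f^2)$. ∎
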